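\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\E{\mathsf{E}}
\def\e{\mathbf{e}}
\def\w{\mathbf{w}}

\begin{document}
\title{Worst-Case Backlog on Long Paths of Deadline Schedulers Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a leaky-bucket fluid flow that crosses $H$ links with $\Delta$-schedulers and meets one leaky-bucket cross flow at each link. If the flow never has the earlier deadline ($\Delta\ge0$), its worst-case end-to-end backlog is known in closed form. For $\Delta<0$, the known upper and lower bounds differ. We prove that, unless P${}={}$NP, no efficient analysis closes this gap. For every $\eps>0$, it is strongly NP-hard to approximate the worst-case backlog, delay, or output burstiness within a factor $H^{1-\eps}$. The hard paths have a low-rate through flow, equal capacities, equal cross traffic rates, and nearly equal deadlines and burst sizes. For the backlog the exponent is optimal, since a closed-form bound is always within a factor $H$.
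\end{abstract}

\section{Introduction}

A path of $H$ links, with a separate cross flow at each link, is one of the simplest networks in which scheduling affects end-to-end performance. Some of its worst-case metrics are known exactly. For example, let the links be FIFO with capacities $C_h$, let the cross flows have burst sizes $\sigma_h$, and let the through flow have burst size $\sigma_0$ and rate $\rho_0$. If no link is overloaded, the largest possible backlog of the through flow is
\[
\sigma_0+\rho_0\sum_{h=1}^H\frac{\sigma_h}{C_h}\,.
\]
Ghiassi-Farrokhfal, Liebeherr, and Burchard~\cite{GLB} obtained an exact formula of this kind for all $\Delta$-schedulers with $\Delta\ge0$. In terms of Earliest-Deadline-First (EDF) scheduling, $\Delta$ is the deadline of the through flow minus that of the cross flow. A flow with a long way to travel would naturally be given the earlier deadline, so that $\Delta<0$. Here the upper and lower bounds of~\cite{GLB} differ, and the difference is attributed there to the relaxation of a service curve. This raises the question of how much a more careful analysis can recover.

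This paper shows that the obstacle is computational. In the fluid model with leaky-bucket traffic, we prove that the worst-case backlog is NP-hard to approximate within $H^{1-\eps}$, for every $\eps>0$ (Theorem~\ref{thm:hard}). The same holds for the delay and the output burstiness. All parameters are integers of size polynomial in $H$, and the nodes differ only by a relative perturbation of at most $1/H$ in their deadlines and burst sizes. In the other direction, we sharpen the backlog bound of~\cite{GLB}, whose ratio to the worst case is unbounded, to a formula that is within a factor $H$ (Theorem~\ref{thm:closed}). Thus, unless P${}={}$NP, no efficiently computable backlog bound has a guarantee with a smaller exponent than this formula.

The closest earlier result is due to Bouillard, Jouhet, and Thierry~\cite{BJT}. Under blind multiplexing, where service curve bounds can be very loose~\cite{SZF}, they showed that exact worst-case analysis is NP-hard in feed-forward networks and takes polynomial time in tandems. For FIFO networks, Bouillard and Stea~\cite{BS} gave an exact mixed-integer program of exponential size, and later work trades accuracy for speed~\cite{Bou,Sch}. For a single EDF or $\Delta$-scheduler, exact conditions are available~\cite{LWF,LGB}. We know of no earlier hardness result, even for exact computation, for a path with two flows per node and one-hop cross traffic.

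The mechanism behind the result is as follows. When $\Delta<0$, a burst of cross traffic couples two through bits that arrive $|\Delta|$ apart. The later bit leaves with a weighted average of the two accumulated delays, plus a constant of the node. To collect these constants along the path, an adversary must repeatedly prepare two delayed bits at the right distance, and the leaky buckets turn this into a packing problem. The result concerns relative error. On the hard paths, the through flow uses a small share of the capacity, and its delay is much smaller than $|\Delta|$.

Sec.~\ref{sec:model} describes the model and the known bounds, and Sec.~\ref{sec:node} analyzes one node. Sec.~\ref{sec:closed} gives the closed-form bound, and Sec.~\ref{sec:hard} proves the hardness result. Sec.~\ref{sec:eval} contains a numerical example, and Sec.~\ref{sec:concl} concludes.

\section{Network Calculus Framework}
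\label{sec:model}

\subsection{Traffic and Schedulers}

Traffic is a fluid, described by nondecreasing, left-continuous cumulative functions that vanish for $t\le0$~\cite{LBT}. The through flow has arrivals $D_0=A_0$. Its departures from node $h$ are $D_h$, and these are its arrivals at node $h+1$. The cross flow at node $h$ has arrivals $A_c^h$ and leaves after that node. A \emph{scenario} is a choice of arrivals such that, for all $s\le t$,
\[
A_0(t)-A_0(s)\le\sigma_0+\rho_0(t-s),\qquad
A^h_c(t)-A^h_c(s)\le\sigma_h+\rho_h(t-s).
\]
We assume $\rho_0>0$ and $\rho_0+\rho_h<C_h$. We write $A^h_c[s,t]$ for the arrivals in a closed interval, which obey the same bound, and $[x]_+=\max\{x,0\}$.

Node $h$ is a $\Delta$-scheduler with a finite parameter $\Delta^h$. Through traffic arriving at time $t$ receives the timestamp $t$, and cross traffic receives the timestamp $t-\Delta^h$. The link transmits at rate $C_h$ whenever it is backlogged. It serves each flow in order of arrival, and never transmits traffic while traffic with a smaller timestamp is waiting. Ties may be broken in any way.

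\subsection{Performance Metrics}

The end-to-end backlog and delay are
\[
B_{\rm net}(t)=A_0(t)-D_H(t),\qquad
W_{\rm net}(t)=\inf\{w\ge0\mid D_H(t+w)\ge A_0(t)\}.
\]
Let $B^*$ and $W^*$ be their suprema over all times and scenarios. The output burstiness $\sigma^*$ is the least constant such that $D_H(t)-D_H(s)\le\sigma^*+\rho_0(t-s)$ for all $s\le t$ in all scenarios.

\begin{lemma}[\bf Equivalent Metrics]
\label{lem:metrics}
If $\sigma_0=0$, then $B^*=\rho_0W^*=\sigma^*$.
\end{lemma}

\begin{IEEEproof}
If $B_{\rm net}(t)>\rho_0w$, then $A_0(t-w)>D_H(t)$, and so $W^*\ge w$. Conversely, suppose that $W_{\rm net}(t)>w$, and let the through flow send at rate $\rho_0$ from time $t$ on. This does not change the departures of its first $A_0(t)$ bits at any node, because later through traffic overtakes neither these bits nor the cross traffic ahead of them. Then $B_{\rm net}(t+w)\ge\rho_0w$.

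For the output, $D_H(t)-D_H(s)\le B_{\rm net}(s)+\rho_0(t-s)$. If the cross flows stop at time $s$ and the through flow continues at rate $\rho_0$, the nodes empty one after another, and equality holds for large $t$.
\end{IEEEproof}

\subsection{Known Bounds}

Define
\[
\theta_h^*=\min\Bigl\{\frac{\sigma_h}{C_h-\rho_h},\frac{[\sigma_h+\rho_h\Delta^h]_+}{C_h}\Bigr\},\qquad
L_h=\begin{cases}\theta_h^*\,,&\Delta^h\ge0,\\ [\sigma_h+C_h\Delta^h]_+/C_h\,,&\Delta^h<0.\end{cases}
\]
We use two known facts. First, by~\cite[Theorems 2 and 3]{GLB},
\begin{equation}
\label{eq:known}
\sigma_0+\rho_0\sum_{h=1}^H L_h\;\le\;B^*\;\le\;\sigma_0+\rho_0\sum_{h=1}^H\theta^*_h\,.
\end{equation}
Second, if $\Delta^h\ge0$, the service curve of~\cite{GLB,LGB} with free parameter $\theta_h^*$ gives, for $t\ge0$,
\begin{equation}
\label{eq:service}
D_h(t)\ge\inf_{0\le s\le t}\bigl\{D_{h-1}(s)+(C_h-\rho_h)[t-s-\theta^*_h]_+\bigr\}.
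\end{equation}

\section{A Single Node with $\Delta<0$}
\label{sec:node}

We choose the unit of data so that $\rho_0=1$, and drop the node index. Let $A$ and $D$ be the through arrivals and departures at a node with $\Delta=-\tau<0$, and set
\[
p=\frac1C\,,\qquad \lambda=\frac{\sigma-(C-1)\tau}{C}\,.
\]

\subsection{An Upper Bound}

For a constant $t_0$, the functions $G(t)=t-t_0-A(t)$ and $G'(t)=t-t_0-D(t)$ measure how far the input and the output are behind a flow of rate one.

\begin{lemma}[\bf Averaging Bound]
\label{lem:upper}
For each $t$, one of the following holds.

(i) There is $s\le t$ with $G'(t)+(C-1)(t-s)\le G(s)$.

(ii) There are $s$ and $a$ with $s+\tau\le a\le t$ such that
\begin{align}
G'(t)+(C-1)(t-s)&\le G(s)+A_c[s,a-\tau],\label{eq:busy}\\
G'(t)&\le\lambda+pG(s)+(1-p)G(a).\label{eq:average}
\end{align}
\end{lemma}

Tracing a departure back to two earlier dates, an arrival time and the start of a busy period, is also the basis of the FIFO analysis in~\cite{BS}. We will later read the two weights in Eq.~\eqref{eq:average} as probabilities.

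\begin{IEEEproof}
If $D(t)=A(t)$, then (i) holds with $s=t$. Otherwise, let $a=\sup\{t'\mid A(t')\le D(t)\}$, so that $0\le a\le t$ and $A(a)\le D(t)$. Call \emph{urgent} the first $D(t)$ through bits and all cross traffic with timestamp at most $a$. Let $s$ be the last time in $[0,a]$ at which all urgent traffic that arrived earlier has left. It exists by left-continuity.

During $(s,a)$, urgent traffic is waiting, and all other traffic at the node has timestamp greater than $a$. During $(a,t)$, through traffic is waiting whose timestamp is less than any given $t'>a$, since $A(t')>D(t)$. Hence the link transmits urgent traffic at rate $C$ throughout $(s,t)$, and
\[
C(t-s)\le D(t)-A(s)+A_c[s,a-\tau].
\]
If $a-\tau<s$, the last term is absent and we obtain (i). Otherwise we obtain Eq.~\eqref{eq:busy}. In that case, put $w=a-\tau-s\ge0$. From $A(a)\le D(t)$ we get $t-a\ge G'(t)-G(a)$, and so $t-s\ge G'(t)-G(a)+\tau+w$. Also, $A_c[s,a-\tau]\le\sigma+\rho w\le\sigma+(C-1)w$. Inserting both estimates into Eq.~\eqref{eq:busy} and dividing by $C$ gives Eq.~\eqref{eq:average}.
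\end{IEEEproof}

\subsection{A Lower Bound}

Now let $A_0(t)=t$ for $t\ge0$, so that bit $q\ge0$ enters the path at time $q$. We say that bit $q$ has \emph{lag at least} $\beta$ after node $h$ if $D_h(q+\beta)\le q$. Every bit has lag at least zero, and a lower bound on a lag remains valid at all later nodes.

\begin{lemma}[\bf Effect of One Burst]
\label{lem:lower}
Suppose that bits $q'$ and $q$ reach the node with lags at least $\alpha$ and $\beta$, where $q-q'=\tau+\alpha-\beta$ and $q'+\alpha\ge0$. If the cross flow sends a burst of size $\sigma$ at time $q'+\alpha$, then bit $q$ leaves with lag at least $\lambda+p\alpha+(1-p)\beta$.
\end{lemma}

\begin{IEEEproof}
Let $s=q'+\alpha$. The burst has timestamp $s+\tau=q+\beta$. Since $A$ is continuous and $A(q+\beta)\le q$, all through traffic beyond the first $q$ bits has a larger timestamp. If $D(t)>q$, then the whole burst has therefore left by time $t$. As $D(s)\le A(s)\le q'$, it follows that
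\[
t>s+\frac{\sigma+q-q'}{C}=q+\lambda+p\alpha+(1-p)\beta .
\]
\end{IEEEproof}

\section{A Closed-Form Backlog Bound}
\label{sec:closed}

For general $\rho_0$, define
\[
\lambda_h=\begin{cases}\theta_h^*\,,&\Delta^h\ge0,\\ \bigl(\sigma_h+(C_h-\rho_0)\Delta^h\bigr)/C_h\,,&\Delta^h<0,\end{cases}
\qquad
\hat b_{\rm net}=\sigma_0+\rho_0\sum_{h=1}^H[\lambda_h]_+\,.
\]
The term $[\lambda_h]_+$ is the single-node delay of a flow without bursts, as given by the exact conditions in~\cite{LWF,LGB}. Call node $h$ \emph{critical} if $\Delta^h<0$ and $|\sigma_h+C_h\Delta^h|<\rho_0|\Delta^h|$. Let $H_{\rm crit}$ be the number of critical nodes.

\begin{theorem}[\bf Closed-Form Approximation]
\label{thm:closed}
For every path as in Sec.~\ref{sec:model},
\[
B^*\le\hat b_{\rm net}\le\min\{H,\,H_{\rm crit}+2\}\,B^*.
\]
\end{theorem}

Since $C_h-\rho_0>\rho_h$, this bound is never larger than the upper bound in Eq.~\eqref{eq:known}. The latter has no comparable guarantee. For $H=1$, $\sigma_0=0$, $\Delta^1=-\tau$, and $\rho_1\tau<\sigma_1\le(C_1-\rho_0)\tau$, it is positive although $B^*=0$.

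\begin{IEEEproof}
Normalize $\rho_0=1$. Fix a scenario and a time $t^*$, and set
\begin{equation}
\label{eq:G}
G_h(t)=A_0(t^*)-\sigma_0-(t^*-t)-D_h(t),\qquad t\le t^*.
\end{equation}
Then $G_0\le0$ by the leaky-bucket constraint, and $B_{\rm net}(t^*)=\sigma_0+G_H(t^*)$. We have
\begin{equation}
\label{eq:growth}
\sup_{t\le t^*}G_h(t)\le\sup_{t\le t^*}G_{h-1}(t)+[\lambda_h]_+\,.
\end{equation}
For $\Delta^h<0$ this follows from Lemma~\ref{lem:upper}, and for $\Delta^h\ge0$ from Eq.~\eqref{eq:service} and $C_h-\rho_h>1$. Summing over $h$ gives $B^*\le\hat b_{\rm net}$.

Next, $B^*\ge\sigma_0+[\lambda_h]_+$ for each $h$. By Eq.~\eqref{eq:known}, only the case $\Delta^h<0$, $\lambda_h>0$ needs proof. Lemma~\ref{lem:lower} with $q'=\alpha=\beta=0$ gives a backlog of at least $\lambda_h$ at time $|\Delta^h|+\lambda_h$, and the through flow can send its burst $\sigma_0$ at that time. Hence $\hat b_{\rm net}\le HB^*$.

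Finally, $[\lambda_h]_+\le2L_h$ at every node that is not critical. This is clear for $\Delta^h\ge0$. For $\Delta^h<0$ it follows from $C_h\lambda_h=(\sigma_h+C_h\Delta^h)+|\Delta^h|$. By Eq.~\eqref{eq:known}, these nodes and $\sigma_0$ together contribute at most $2B^*$ to $\hat b_{\rm net}$. Each critical node contributes at most $B^*$.
\end{IEEEproof}

\section{Hardness of End-to-End Bounds}
\label{sec:hard}

Fix a rational cross traffic utilization $u\in[0,1)$. We call a path \emph{nearly uniform} if its parameters are integers and
\begin{itemize}
\item $\sigma_0=0$ and $\rho_0=1$;
\item all nodes have the same capacity $C$ and the same cross traffic rate $\rho=\lfloor uC\rfloor\le C-2$;
\item $\Delta^h<0<\sigma_h$, and $\Delta^h/\Delta^{h'}$ and $\sigma_h/\sigma_{h'}$ are at most $1+1/H$, for all $h,h'$.
\end{itemize}

\begin{theorem}[\bf Hardness of Approximation]
\label{thm:hard}
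Fix $\eps\in(0,1)$. Given a nearly uniform path of $H$ nodes and an integer $B\ge1$, it is NP-hard to distinguish
\[
B^*\le B\qquad\text{from}\qquad B^*>H^{1-\eps}B,
\]
even if all numbers in the input have absolute value at most $H^{O(1/\eps^2)}$. The same holds for $W^*$ and $\sigma^*$.
\end{theorem}

Unless P${}={}$NP, the theorem excludes a guarantee of $H^{1-\eps}$ for every method whose running time is polynomial in $H$ and in the magnitudes of the parameters. This covers closed forms, efficient optimizations of service curves, linear programs of polynomial size, and efficient constructions of lower bounds from adversarial scenarios.

We reduce from three-dimensional matching. An instance consists of disjoint sets $X,Y,Z$ of size $n$ and a set of triples $F\subseteq X\times Y\times Z$. A matching is a set of disjoint triples, and it is perfect if it has size $n$. Petrank~\cite{Pet} proved the following.

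\smallskip
\emph{There is a constant $\delta\in(0,1)$ such that it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\delta)n$.}
\smallskip

The path will consist of many stages, each of which encodes the instance. A perfect matching lets the adversary increase a lag in every stage. Without a large matching, the backlog stays below a constant.

\subsection{Construction of the Path}

We use the constants
\[
\Lambda=\lceil3/\delta\rceil,\qquad \kappa=\lceil8/\eps\rceil,\qquad g=5(\kappa+6)+1,\qquad \ell=16^\Lambda g .
\]
Throughout, $n$ is assumed to be sufficiently large in terms of these constants and $u$. Smaller instances can be solved directly. Set
\[
C=n,\quad p=1/n,\quad K=n^\kappa,\quad k=\Lambda n,\quad m=n^2,\quad c=(1-p)^{-k}.
\]
Then $e^\Lambda\le c\le4^\Lambda$, and therefore
\begin{equation}
\label{eq:c}
c^\delta>11,\qquad c^2g\le\ell .
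\end{equation}
Add three new elements $x_0,y_0,z_0$ and the triple $f_0=(x_0,y_0,z_0)$ to the instance, and call the enlarged sets $X^+,Y^+,Z^+,F^+$.

\smallskip
\noindent{\sc Labels and rewards.}
The path has $K$ stages, numbered from the ingress. Each node $h$ has a \emph{label} $\w_h\in\mathbb Z^J$ and a \emph{reward} $r_h$. Every stage has its own coordinates of $\mathbb Z^J$, with unit vectors $\e_*$ and $\e_o$ for $o\in X^+\cup Y^+\cup Z^+\cup F^+$. A \emph{block} consists of $m$ consecutive nodes. We list the nodes of a stage \emph{from downstream to upstream}, and the ``first'' nodes of a block always refer to this order.
\begin{enumerate}
\item The \emph{prize node}, with label $\e_*$ and reward $10$.
\item The \emph{selector block}. Its first $k$ nodes have reward $-1$, and for each $x\in X$, exactly $\Lambda$ of them have label $\e_x$. Its other nodes have label $\e_{x_0}$ and reward $-1-c$.
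\item An \emph{opening block} for each $f\in F^+$, with label $\e_f$ and reward $-1$.
\item A \emph{resource block} with label $\e_y$ for each $y\in Y^+$, followed by one with label $\e_z$ for each $z\in Z^+$. In each of them, the first $2k$ nodes have reward $-1$ and the others have reward $-1-c^2$.
\item A \emph{closing block} for each $f=(x,y,z)\in F^+$, with label $-(\e_*+\e_x+\e_f+\e_y+\e_z)$ and reward $-1$.
\item Six \emph{shift blocks}, with label $\mathbf 0$ and reward $0$.
\end{enumerate}
We refer to the terms $c$ and $c^2$ as \emph{surcharges}. Since $|F|\le n^3$, we have $Kn^2\le H\le n^{\kappa+6}$ and $J\le H$.

\smallskip
\noindent{\sc Distances.}
We encode labels by power sums, a standard device from BCH codes~\cite{BRC}. Let
\[
R=10\ell H^{10\ell},\qquad \Phi=R^{10\ell},\qquad Q=100\,\ell H\Phi .
\]
Let $\phi:\mathbb Z^J\to\mathbb Z$ be the linear map that sends the $i$-th unit vector to $\sum_{j=0}^{10\ell-1}i^jR^j<\Phi$. Then
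\begin{equation}
\label{eq:inject}
\|\w\|_1\le10\ell\ \text{ and }\ \phi(\w)\equiv0\pmod Q\quad\Longrightarrow\quad\w=\mathbf 0 .
\end{equation}
Indeed, $|\phi(\w)|<Q$ forces $\phi(\w)=0$. The coefficient $\sum_iw_ii^j$ of $R^j$ has absolute value less than $R$, so all these coefficients vanish. Since $\w$ has at most $10\ell$ nonzero entries, the Vandermonde determinant gives $\w=\mathbf 0$.

The \emph{distance} of node $h$ is $d_h=Q+\phi(\w_h)$. Note that $|d_h-Q|\le5\Phi$.

\smallskip
\noindent{\sc Nominal lags.}
Each node receives three numbers $\alpha_h,\beta_h,\beta'_h$. Let $\eta=n^{-2}$, and in stage $j$ let $\gamma=(j-1)p$. The nodes of a block share one value of $\alpha$. For the shift blocks, counted from upstream, the values are $\gamma,\gamma-\eta,\dots,\gamma-5\eta$. The remaining values are as follows.
\[
\begin{array}{c|cccccc}
&\text{closing}&Z^+\text{-resource}&Y^+\text{-resource}&\text{opening}&\text{selector}&\text{prize}\\ \hline
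\alpha&\gamma&\gamma-1-\eta&\gamma-3-2\eta&\gamma-5-3\eta&\gamma-6-4\eta&\gamma-8-5\eta
\end{array}
\]
At the prize node, $\beta=\gamma-6\eta$ and $\beta'=\gamma+p$. In a block, the upstream node has $\beta=0$, and we continue downstream by
\[
\beta'_h=n^{-4}\bigl\lfloor n^4\bigl(p(\alpha_h+r_h)+(1-p)\beta_h\bigr)\bigr\rfloor,\qquad \beta_{h+1}=\beta'_h .
\]
All these numbers are multiples of $n^{-4}$, and have absolute value at most $Kp+c^2+11\le H$.

The \emph{result} of a block is the value of $\beta'$ at its downstream node. If $r_{(i)}$ is the reward of its $i$-th node in the order of the list, the result is at least
\[
\sum_{i=1}^m p(1-p)^{i-1}\bigl(\alpha+r_{(i)}\bigr)-n^{-3}.
\]
Here $(1-p)^m\alpha\le e^{-n}K\le n^{-3}$ and $c(1-p)^k=c^2(1-p)^{2k}=1$. So the result is at least $\alpha-\eta$ for a shift block, $\alpha-1-\eta$ for an opening or closing block, and $\alpha-2-\eta$ for a selector or resource block. In particular, the result of each block in the table is at least the value of $\alpha$ in the next column.

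\smallskip
\noindent{\sc Node parameters.}
With $N=9H^2$, we set $\Delta^h=-\tau_h$, where
\begin{equation}
\label{eq:param}
\tau_h=Nd_h-\alpha_h+\beta_h,\qquad \sigma_h=(C-1)Nd_h+C(\beta'_h-\alpha_h).
\end{equation}
These parameters will be scaled to integers at the end. They give
\begin{equation}
\label{eq:lambda}
\lambda_h=\beta'_h-p\alpha_h-(1-p)\beta_h\le p\,r_h .
\end{equation}
In a block, the inequality holds because we round down. At a prize node, $\lambda_h\le9p+6\eta\le10p$.

\subsection{Backlog with a Perfect Matching}

\begin{lemma}[\bf Large Backlog]
\label{lem:yes}
If $F$ contains a perfect matching, then $B^*\ge Kp$.
\end{lemma}

\begin{IEEEproof}
Let $A_0(t)=t$. For an integer $0\le v\le6KQ$, let \emph{position} $v$ denote the bit $N(6KQ+1-v)$. By Lemma~\ref{lem:lower} and Eqs.~\eqref{eq:param} and~\eqref{eq:lambda}, if positions $v+d_h$ and $v$ reach node $h$ with lags at least $\alpha_h$ and $\beta_h$, then one burst gives position $v$ lag at least $\beta'_h$. We call this \emph{applying node $h$ to $v$}. If all nodes of a block are applied to $v$, and each position $v+d_h$ has lag at least $\alpha$, then the lag of $v$ becomes at least the result of the block. We will apply every node at most once, so the cross traffic satisfies its constraint.

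We show by induction that position $6Q(K-j)$ has lag at least $jp$ after stage $j$. This is trivial for $j=0$. In stage $j$, put $v=6Q(K-j)$, so that $v+6Q$ enters with lag at least $\gamma$. Apply the shift blocks in turn to $v+5Q,\dots,v+Q,v$. Then $v$ has lag at least $\gamma-6\eta$.

Add $f_0$ to the perfect matching. For each of its triples $f=(x,y,z)$, define $v_1,\dots,v_6$ by starting at $v$ and successively adding the distances of the labels $\e_*,\e_x,\e_f,\e_y,\e_z$ and of the closing label of $f$. These labels sum to zero, so $v_6=v+6Q$. Apply the closing block of $f$ to $v_5$, the resource block of $z$ to $v_4$, that of $y$ to $v_3$, and the opening block of $f$ to $v_2$. No block is used twice, because the triples are disjoint.

Every $x\in X^+$ lies in one of the triples. Hence each position $v_1+Q+\phi(\e_x)$ now has lag at least $\gamma-6-4\eta$, where $v_1=v+Q+\phi(\e_*)$ does not depend on the triple. Apply the selector block to $v_1$, which gives it lag at least $\gamma-8-5\eta$. Then apply the prize node to $v$, which gives it lag at least $\gamma+p=jp$.

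After stage $K$, some bit $q$ satisfies $D_H(q+Kp)\le q$, and so $B_{\rm net}(q+Kp)\ge Kp$.
\end{IEEEproof}

\subsection{From Scenarios to Random Walks}

An upper bound must cover all scenarios, including those with repeated or partial bursts and sustained cross traffic. We bound the backlog by the expected reward of a random walk that visits the nodes from the egress to the ingress.

A \emph{strategy} assigns to each node a set of nonnegative integers, its \emph{active positions}, any two of which are more than $Q/4$ apart. Let $\xi_1,\dots,\xi_H$ be independent coins that equal $1$ with probability $p$, and $0$ otherwise. The walk starts at $V_H=0$. If $V_h$ is active for node $h$ and $\xi_h=1$, the walk \emph{moves} to $V_{h-1}=V_h+d_h$ and receives the reward $r_h$. Otherwise $V_{h-1}=V_h$, and there is no reward.

\begin{lemma}[\bf Random Walk Bound]
\label{lem:walk}
For every scenario and every time $t^*$, there is a strategy whose expected total reward is at least $B_{\rm net}(t^*)$.
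\end{lemma}

\begin{IEEEproof}
Define $G_h$ by Eq.~\eqref{eq:G}. By Eqs.~\eqref{eq:growth} and~\eqref{eq:lambda}, we have $G_h\le10Kp\le H$ and $C\lambda_h\le10\le H$. For integers $v\ge0$, set
\[
I_h(v)=\bigl\{t\le t^*\;\big|\;|t-t^*+Nv|\le4H(H-h)\bigr\},\qquad
U_h(v)=\sup_{t\in I_h(v)}[G_h(t)]_+\,.
\]
Then $U_0=0$ and $B_{\rm net}(t^*)\le U_H(0)$. Declare $v$ active for node $h$ if $U_h(v)>U_{h-1}(v)$.

Let $v$ be active, and apply Lemma~\ref{lem:upper} at any $t\in I_h(v)$ with $G_h(t)>U_{h-1}(v)\ge0$. Case (i) would give $t-s\le H$, hence $s\in I_{h-1}(v)$ and $G_h(t)\le U_{h-1}(v)$. So case (ii) holds, and Eq.~\eqref{eq:busy} yields
\[
(C-1)(t-s)\le H+A_c^h[s,a-\tau_h]\le H+\sigma_h+\rho\,(t-s-\tau_h).
\]
Since $\sigma_h=(C-1)\tau_h+C\lambda_h$ and $C-1-\rho\ge1$, we conclude that
\[
0\le t-s-\tau_h\le2H,\qquad A^h_c[s,a-\tau_h]\ge\sigma_h-2H .
\]
Together with $|\tau_h-Nd_h|\le2H$, this shows that $a\in I_{h-1}(v)$ and $[s,a-\tau_h]\subseteq I_{h-1}(v+d_h)$. Taking the supremum over $t$ in Eq.~\eqref{eq:average} gives
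\begin{equation}
\label{eq:bellman}
U_h(v)\le p\bigl(r_h+U_{h-1}(v+d_h)\bigr)+(1-p)U_{h-1}(v).
\end{equation}

We have also shown that at least $\sigma_h-2H$ cross traffic arrives in $I_{h-1}(v+d_h)$. If $v<v'$ are both active, the two corresponding windows are disjoint, since their lengths are less than $N$. They lie in an interval of length at most $2N(v'-v)$. The leaky-bucket constraint therefore gives
\[
2\rho N(v'-v)\ge\sigma_h-4H\ge(C-1)NQ/2 ,
\]
and so $v'-v>Q/4$. Thus the active positions form a strategy.

By Eq.~\eqref{eq:bellman} for active positions, and by definition for the others, $\E[U_h(V_h)]$ is at most $\E[U_{h-1}(V_{h-1})]$ plus the expected reward at node $h$. Summing over $h$ completes the proof.
\end{IEEEproof}

\subsection{Backlog without a Large Matching}

Fix a strategy. A move is \emph{labeled} if the label of its node is not zero. A stage \emph{fails} if the walk moves at its prize node and the labels of its moves in the stage do not sum to zero. Let $\nu_P$, $\nu_M$, and $\nu_F$ count the prize moves, the labeled moves, and the failed stages. Let $\Gamma$ be the sum of the surcharges paid. The total reward is
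\begin{equation}
\label{eq:reward}
11\nu_P-\nu_M-\Gamma .
\end{equation}
We first show that prizes are outweighed by surcharges and failures.

\begin{lemma}[\bf Cost of a Prize]
\label{lem:cost}
If every matching in $F$ has size at most $(1-\delta)n$, then $\E[\Gamma+c^2\nu_F]\ge11\,\E[\nu_P]$.
\end{lemma}

\begin{IEEEproof}
Define the \emph{penalty} of a stage as its surcharges, plus $c^2$ if it fails. Condition on the event that the walk enters a given stage at position $v$ and makes the prize move. The other coins of the stage are independent of this event. By Eq.~\eqref{eq:c}, it suffices to show that the expected penalty is at least $c^\delta$.

Suppose that the stage does not fail. The coordinate of $\e_*$ shows that there is exactly one closing move, say for $f=(x,y,z)\in F^+$. All other nonzero labels are unit vectors. So the moves before the closing move have exactly the labels
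\begin{equation}
\label{eq:route}
\e_*,\ \e_x,\ \e_f,\ \e_y,\ \e_z ,
\end{equation}
in this order. The moves with labels $\e_y$ and $\e_z$ start, respectively, from
\[
v_f=v+3Q+\phi(\e_*+\e_x+\e_f)\qquad\text{and}\qquad v_f'=v_f+Q+\phi(\e_y).
\]

For $f=(x,y,z)\in F$, say that $y$ is \emph{reserved} for $f$ if $v_f$ is active for more than $k$ of the first $2k$ nodes of the resource block of $y$. Define the same notion for $z$, using $v'_f$. By Eq.~\eqref{eq:inject}, the positions $v_f$ of different triples are distinct. They are less than $Q/4$ apart, so no node is active at two of them. The same holds for the $v'_f$. Hence each element is reserved for at most one triple.

Let $X'$ be the set of $x\in X$ that lie in a triple for which both other elements are reserved. Choosing one such triple for each $x\in X'$ gives a matching, so $|X'|\le(1-\delta)n$. With probability
\[
(1-p)^{\Lambda|X'|}\ge c^{\delta-1},
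\]
all selector nodes with a label $\e_x$, $x\in X'$, have coin $0$. Condition on any outcome of the coins of the selector and opening blocks in which this happens. We claim that the expected penalty is then at least $c$. There are three cases.
\begin{itemize}
\item The moves so far are not $\e_*,\e_x,\e_f$ with $x\in f$. Then the stage fails, and the penalty is at least $c^2$.
\item They are $\e_*,\e_{x_0},\e_{f_0}$. Then the surcharge $c$ has been paid.
\item They are $\e_*,\e_x,\e_f$ with $f=(x,y,z)\in F$. As $x\notin X'$, one of $y,z$ is not reserved for $f$. Among the first $2k$ nodes of its block, at most $k$ are active at the relevant position $v_f$ or $v'_f$. With probability at least $(1-p)^k=1/c$, all their coins are $0$. In that event the walk can follow Eq.~\eqref{eq:route} only by paying the surcharge $c^2$, and otherwise the stage fails. The expected penalty is at least $c^2/c$.
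\end{itemize}
This proves the claim, and the bound $c^{\delta-1}\cdot c=c^\delta$ follows.
\end{IEEEproof}

The adversary could accept failures and try to bring the scattered positions together again in other stages. With distances of polynomial size, such coincidences cannot be excluded altogether. The next lemma shows that they take so many moves that they do not pay.

\begin{lemma}[\bf Cost of Failures]
\label{lem:fail}
For every strategy, $\E[\nu_F]\le g+1+(g/\ell)\,\E[\nu_M]$.
\end{lemma}

\begin{IEEEproof}
A \emph{shortcut} is a pair of failed stages $j>j'$ such that the stages $j,j-1,\dots,j'+1$ contain at least $g$ failures and at most $\ell$ labeled moves. We first bound the probability that there is a shortcut.

The walk stays in $[0,2HQ]$, where each node has at most $8H+1$ active positions. A failed stage is entered at an active position of its prize node. So there are at most $81H^4$ choices for $j$, $j'$ and the positions $v,v'$ at which these stages are entered. Fix such a choice.

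If it occurs as a shortcut, the sum $\w$ of the labels of the moves in stages $j,\dots,j'+1$ satisfies $\|\w\|_1\le5\ell$ and $\phi(\w)\equiv v'-v\pmod Q$. By Eq.~\eqref{eq:inject}, at most one vector has these properties. The stages in whose coordinates this vector is nonzero thus form a \emph{fixed} set of size at most $5\ell$. Since different stages have different coordinates, this set contains every failed stage among $j,\dots,j'+1$. So at least $g$ of its prize nodes have coin $1$, which has probability at most $(5\ell p)^g$. As $n^g\ge nH^5$, the probability of a shortcut is at most
\[
81H^4(5\ell)^gn^{-g}\le\frac{81(5\ell)^g}{nH}\le\frac1H\,.
\]
Since $\nu_F\le H$, this event contributes at most $1$ to $\E[\nu_F]$.

If there is no shortcut, cut the walk at the start of its failed stages number $1,g+1,2g+1,\dots$. There are at least $(\nu_F-g)/g$ pieces between consecutive cuts, and each has more than $\ell$ labeled moves. Hence $\nu_F\le g+(g/\ell)\nu_M$.
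\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose that every matching has size at most $(1-\delta)n$. By Eq.~\eqref{eq:reward}, Lemmas~\ref{lem:cost} and~\ref{lem:fail}, and Eq.~\eqref{eq:c}, every strategy has expected reward at most
\[
c^2\,\E[\nu_F]-\E[\nu_M]\le c^2(g+1)\le B_0:=16^\Lambda(g+1).
\]
Lemma~\ref{lem:walk} gives $B^*\le B_0$. If instead there is a perfect matching, Lemma~\ref{lem:yes} gives $B^*\ge n^{\kappa-1}$. Since $H^{1-\eps}\le n^{(\kappa+6)(1-\eps)}\le n^{\kappa-2}$, this exceeds $H^{1-\eps}B_0$ for $n>B_0$.

Now multiply all $\sigma_h$ and $\Delta^h$ by $n^4$, which makes them integers. This scales time and data by the same factor, so the rates are unchanged and $B^*$ is multiplied by $n^4$. Take $B=n^4B_0$.

Before scaling, Eq.~\eqref{eq:param} shows that $\tau_h/(NQ)$ and $\sigma_h/((C-1)NQ)$ differ from $1$ by at most $6\Phi/Q\le1/(3H)$. The path is therefore nearly uniform. All numbers are bounded by $H^{O(\ell^2)}=H^{O(1/\eps^2)}$, and the construction takes time polynomial in $n$. The statements for $W^*$ and $\sigma^*$ follow from Lemma~\ref{lem:metrics}.\hfill$\blacksquare$

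\section{Evaluation}
\label{sec:eval}

To see where critical nodes occur, we take the deterministic example of~\cite{GLB}, with $C_h=100$~Mbps, $\rho_0=1.5$~Mbps, $\rho_h=88.5$~Mbps, and $\sigma_h=300$~Kb. The table shows the per-node terms of the three backlog bounds, in milliseconds.
\[
\begin{array}{l|ccccc}
\Delta^h&0&-1&-2&-3&-3.2\\ \hline
\text{upper bound of~\cite{GLB}: }\theta_h^*&3&2.115&1.230&0.345&0.168\\
\text{Theorem~\ref{thm:closed}: }[\lambda_h]_+&3&2.015&1.030&0.045&0\\
\text{lower bound of~\cite{GLB}: }L_h&3&2&1&0&0
\end{array}
\]
A node is critical when $|\Delta^h|$ lies between about $2.96$ and $3.05$~ms. This is the range where the deadline advantage is nearly enough to hide a burst of cross traffic. On paths without such nodes, $\hat b_{\rm net}$ is within a factor of two of the worst case. On every path, Eq.~\eqref{eq:known} bounds its absolute error by $\rho_0^2\sum_{h:\,\Delta^h<0}|\Delta^h|/C_h$. This is consistent with Theorem~\ref{thm:hard}, whose backlogs are far smaller than that quantity.

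\section{Conclusions}
\label{sec:concl}

On a path with one-hop leaky-bucket cross traffic, the sign of $\Delta$ separates an easy problem from a hard one. For $\Delta\ge0$, the worst-case backlog is a sum of per-node terms. When negative values are allowed, such a sum is still accurate within a factor $H$, and no polynomial-time analysis can guarantee $H^{1-\eps}$ unless P${}={}$NP. Our reduction uses a through flow whose share of the capacity tends to zero, and deadlines that vary slightly from node to node. We leave open the complexity for a fixed share, and for exactly identical nodes.

\end{document}
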